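\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}

\title{Convergence of Interpolated Optimizers through One Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In their work on the meta-optimizer \texttt{MADA}, Ozkara et al.\ bound the average squared gradient of an optimizer that interpolates between Adam and AVGrad. The difficult step in such bounds is that the stochastic gradient is correlated with the denominator that normalizes it. The usual remedy compares the update with a second, decorrelated update and absorbs the difference by Young's inequality. We replace that step by the factorization of a quadratic. The resulting proof fits on a page, uses a single lemma, and gives smaller constants. We also observe that the interpolation passes exactly through AdaGrad, and deduce that it converges at rate $O(\ln T/\sqrt T)$ everywhere short of the Adam endpoint.
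\end{abstract}

\section{Introduction}

Adaptive optimizers such as AdaGrad \citep{duchi} and Adam \citep{kingma} move each coordinate along $u=g/s$, where $g$ is the stochastic gradient and $s$ is computed from the squared gradients seen so far. Because $s$ depends on $g$, the expected update need not be a descent direction. Controlling this bias takes up most of a typical convergence proof.

This is the case for the main theorem of \citet[Theorem~1]{ozkara}, which treats a family of optimizers joining Adam to its time-averaged variant AVGrad. That proof introduces a proxy for $s$, expands a difference of reciprocal square roots, splits the error in two, and bounds each part by a separately tuned Young inequality.

In this work, we write the gradient in terms of the update, $g=su$. Unbiasedness then says that the true gradient is $\bbE[su]$, which is linear in the denominator. Given the past, $s$ lies in an interval whose length is at most the gradient bound. One factorization turns these two facts into the required descent inequality.

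\textbf{Contributions.}
\begin{itemize}
\itemsep0em
\item We prove a descent inequality that needs no proxy step size, no Young inequality and no absorption of an error term (Lemma~\ref{lem:descent}).
\item We use it to give a self-contained convergence proof for the interpolated optimizer (Theorem~\ref{thm:main}). The theorem of \citet{ozkara} follows with its explicit constants (Corollary~\ref{cor:mada}).
\item As a by-product, we remove the term of their bound that grows with the horizon, for every interpolation coefficient $\rho<1$ (Proposition~\ref{prop:adagrad}).
\end{itemize}

\textbf{Related work.} \citet{ward} introduced the proxy step size, together with the plan of charging the bias to the sum of squared updates and bounding that sum by a logarithm. \citet{defossez} carried this over to coordinate-wise AdaGrad and Adam, and the two lemmas behind the theorem of \citet{ozkara} adapt their Lemmas~5.1 and~5.2. We keep the overall plan. Our telescoping step \eqref{eq:log} is the argument of these authors, including the factor $\max\{1,\rho/\beta_2\}$ found by \citet{ozkara}. Our contribution is the treatment of the bias.

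Later analyses change the proxy in order to weaken the noise assumptions \citep{attia,hong,liu}. The shortest earlier route to the present theorem that we know of is to specialize the argument of \citet[Section~5.4]{hong}, which is written for AdaGrad. They form a proxy $a$ by replacing the current gradient in $s$ with an upper bound, and split the update as $g/a+(1/s-1/a)g$. They then bound the difference of reciprocals (their Lemma~5.4), absorb the error into the descent term by a Young-type estimate (their Lemma~5.5), and finally remove the random weights $1/a$ from the squared gradients. We share with them the elementary fact that a gradient bounded by $R$ moves $s$ by at most $R$, but need none of these steps.

\citet{wang} simplify the analysis of AdaGrad in another way: their proxy is the previous denominator, and the error telescopes. This relies on non-increasing step sizes and produces terms of order $\epsilon^{-1/2}$ in the stability constant $\epsilon$. It therefore does not give the theorem considered here, which includes Adam and is logarithmic in $1/\epsilon$. The denominator with the current gradient deleted also appears in our lemma, but the lemma never divides by it.

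\section{Interpolated Optimizers}\label{sec:setup}

We work in the setting of the precise statement in \citet[Appendix~A]{ozkara}. The goal is to minimize a differentiable function $F:\bbR^d\to\bbR$, given i.i.d.\ random functions $f_1,f_2,\dots$ with $\bbE\nabla f_t(x)=\nabla F(x)$ for all $x$. We write $\|\cdot\|$ for the Euclidean norm and $[z]_+=\max\{z,0\}$.

\textbf{Assumptions.} For all $x,y\in\bbR^d$:
\[
\text{(i) } F(x)\ge F^*,\qquad
\text{(ii) } \|\nabla f_t(x)\|_\infty\le R \text{ a.s.},\qquad
\text{(iii) } \|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|.
\]

\textbf{Updates.} Fix $\alpha,\epsilon>0$, $0<\beta_2<1$, $0\le\rho\le1$ and $x_0\in\bbR^d$, and set $v_0=0$. With all operations taken coordinate-wise, the optimizer computes
\begin{equation}\label{eq:update}
\begin{aligned}
g_t&=\nabla f_t(x_{t-1}), & v_t&=\beta_2v_{t-1}+g_t^2,\\
s_t&=\Big(\epsilon+\rho v_t+(1-\rho)\sum_{j=1}^t v_j\Big)^{1/2},\qquad & x_t&=x_{t-1}-\alpha u_t,\quad\text{where } u_t=g_t/s_t.
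\end{aligned}
\end{equation}
In particular $s_0=\sqrt\epsilon$. Dividing both $\alpha$ and $s_t$ by $\sqrt t$ gives the form used by \citet{ozkara}, with learning rate $\alpha/\sqrt t$, stability constant $\epsilon/t$ and second-order moment $\frac\rho t v_t+(1-\rho)\frac1t\sum_{j\le t}v_j$. The choice $\rho=0$ is AVGrad and the choice $\rho=1$ is Adam, both without momentum or bias correction.

\section{On Convergence without a Proxy Step Size}

We state the results here and prove them in the appendix. Throughout, $\Delta=F(x_0)-F^*$ and
\[
E(T)=\sqrt{\frac{\rho+(1-\rho)T}{1-\beta_2}},\qquad
M_T=\sqrt{\epsilon+R^2E(T)^2},\qquad
\Lambda_T=\ln\Big(1+\frac{R^2E(T)^2}{\epsilon}\Big)+T\Big[\ln\frac{\rho}{\beta_2}\Big]_+ .
\]

\subsection{The convergence bound}

\begin{theorem}[Convergence of the interpolated optimizer]\label{thm:main}
Under assumptions (i)--(iii), the iterates \eqref{eq:update} satisfy, for every $T\ge1$,
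\[
\sum_{t=0}^{T-1}\bbE\|\nabla F(x_t)\|^2\le M_T\Big[\frac{\Delta}{\alpha}+d\Big(R+\frac{\alpha L}{2}\Big)\Lambda_T\Big].
\]
\end{theorem}

For small $\epsilon$ we have $M_T\approx RE(T)$. After division by $T$, the two terms are then about one half and one quarter of the corresponding terms of \citet{ozkara}. Their statement averages over $x_1,\dots,x_T$, whereas their proof, like ours, sums over $x_0,\dots,x_{T-1}$. The gain in the constants pays for this shift.

\begin{corollary}[Theorem~1 of Ozkara et al.]\label{cor:mada}
Assume (i)--(iii) and let $G_T=\frac1T\sum_{t=1}^T\bbE\|\nabla F(x_t)\|^2$. There are constants $C_1,C_2,C_3$, not depending on $T$, $\rho$ or $\beta_2$, such that
\begin{equation}\label{eq:short}
G_T\le E(T)\Big[\frac{C_1}{T}+\frac{C_2\ln E(T)}{T}+C_3\Big[\ln\frac{\rho}{\beta_2}\Big]_+\Big].
\end{equation}
If $\epsilon\le 2R^2E(T)^2$, and in particular if $\epsilon\le2R^2$, then
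\begin{equation}\label{eq:precise}
G_T\le\frac{2RE(T)}{T}\Big[\frac{\Delta}{\alpha}+d\,(2R+\alpha L)\,\Lambda_T\Big].
\end{equation}
\end{corollary}

\textbf{Remark.} Inequality \eqref{eq:short} is the form in the main text of \citet{ozkara}, and \eqref{eq:precise} is their precise statement. We have made two conventions explicit. First, they leave the expectation implicit. Second, they describe $\epsilon$ only as small, and follow the setup of \citet{defossez}, in which $\epsilon\le R^2$. Appendix~\ref{app:cor} shows that \eqref{eq:precise} is false without the expectation, and also false without some upper bound on $\epsilon$.

\subsection{AdaGrad as an interpolated optimizer}

For $\beta_2<\rho<1$, the right-hand side of \eqref{eq:precise} grows like $\sqrt T$. The next result, which is not needed for those above, shows that the optimizer still converges in this range.

\begin{proposition}[Convergence between AdaGrad and Adam]\label{prop:adagrad}
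Let $\kappa=(1-\rho)/(1-\beta_2)$. Then
\begin{equation}\label{eq:mix}
s_t^2=\epsilon+(1-\kappa)v_t+\kappa\sum_{j=1}^tg_j^2 .
\end{equation}
If $\beta_2\le\rho<1$, Theorem~\ref{thm:main} also holds with $\kappa^{-1}\ln(1+\kappa TR^2/\epsilon)$ in place of $\Lambda_T$.
\end{proposition}

\textbf{Remark.} Together with Theorem~\ref{thm:main}, this gives the rate $O(\ln T/\sqrt T)$ for every fixed $\rho<1$. At $\rho=\beta_2$, the value singled out by the plots of the bound in \citet{ozkara}, we have $\kappa=1$ and the optimizer is exactly AdaGrad.

\section{Conclusion}

The convergence bound for the interpolation of Adam and AVGrad follows from smoothness, a telescoping logarithm and one factorization. The factorization does not involve $\rho$ or $\beta_2$, so it also shortens the momentum-free analysis of AdaGrad and Adam under bounded gradients.

\textbf{Limitations.} Lemma~\ref{lem:descent} needs an almost sure bound on the denominator, which assumption (ii) supplies. It does not replace the proxy arguments designed for unbounded gradients. Like the theorem it reproves, our result concerns a fixed coefficient $\rho$ and no momentum.

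\textbf{Future work.} It would be useful to have a similar factorization for updates with momentum, where the numerator is correlated with the denominator over many steps.

\newpage
\appendix
\begin{center}
{\LARGE\bf Appendix}
\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}[Descent by factorization]\label{lem:descent}
Let $r>0$ be a constant and $g$ a random variable with mean $\mu$. Put $s=\sqrt{r^2+g^2}$ and $u=g/s$. If $|g|\le R$ and $s\le M$ almost surely, then
\[
\mu^2\le M\,\bbE[\mu u+Ru^2].
\]
\end{lemma}

\begin{proof}
Let $m=\bbE u$. Since $r(M-r)m^2\ge0$ and $\mu=\bbE[su]$,
\[
\mu^2-M\mu m\;\le\;(\mu-rm)\big(\mu-(M-r)m\big)\;=\;\bbE[(s-r)u]\cdot\bbE[(s+r-M)u].
\]
As $|s-r|\le|g|\le R$ and $|s+r-M|\le M$, the product is at most $RM(\bbE|u|)^2\le RM\,\bbE[u^2]$.
\end{proof}

Fix $1\le t\le T$ and a coordinate $i$. By \eqref{eq:update}, $s_{t,i}^2=r_{t,i}^2+g_{t,i}^2$, where
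\begin{equation}\label{eq:r}
r_{t,i}=\Big(\epsilon+\beta_2v_{t-1,i}+(1-\rho)\sum_{j=1}^{t-1}v_{j,i}\Big)^{1/2}
\end{equation}
is determined by $f_1,\dots,f_{t-1}$. Also $s_{t,i}\le M_T$, because every $v_{j,i}$ is at most $R^2/(1-\beta_2)$. So Lemma~\ref{lem:descent} applies conditionally on $f_1,\dots,f_{t-1}$, with $\mu=\nabla_iF(x_{t-1})$. All its terms are bounded, and we may take expectations and sum over $i$ and $t$:
\begin{align}
\frac1{M_T}\sum_{t=1}^T\bbE\|\nabla F(x_{t-1})\|^2
&\le\bbE\sum_{t=1}^T\Big(\nabla F(x_{t-1})^\top u_t+R\|u_t\|^2\Big)\notag\\
&\le\frac{\Delta}{\alpha}+\Big(R+\frac{\alpha L}{2}\Big)\,\bbE\sum_{t=1}^T\|u_t\|^2.\label{eq:sum}
\end{align}
The second line sums the smoothness inequality
$\alpha\nabla F(x_{t-1})^\top u_t\le F(x_{t-1})-F(x_t)+\frac{\alpha^2L}{2}\|u_t\|^2$
and uses $F(x_T)\ge F^*$.

It remains to bound the squared updates. Replacing $\beta_2$ by $\rho$ in \eqref{eq:r} gives $s_{t-1,i}$. Hence $s_{t-1,i}^2\le\max\{1,\rho/\beta_2\}\,r_{t,i}^2$, and the inequality $1-z\le\ln(1/z)$ yields
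\begin{equation}\label{eq:log}
u_{t,i}^2=1-\frac{r_{t,i}^2}{s_{t,i}^2}\le\ln\frac{s_{t,i}^2}{r_{t,i}^2}\le\ln\frac{s_{t,i}^2}{s_{t-1,i}^2}+\Big[\ln\frac{\rho}{\beta_2}\Big]_+ .
\end{equation}
Since $s_{0,i}^2=\epsilon$ and $s_{T,i}\le M_T$, this telescopes to $\sum_{t=1}^T\|u_t\|^2\le d\Lambda_T$. Substituting in \eqref{eq:sum} proves the theorem.\qed

\section{Proof and Details for Corollary~\ref{cor:mada}}\label{app:cor}

For $T\ge1$ we have $E(T+1)^2\le2E(T)^2$ and $T+1\le2T$. Since $\ln(1+2z)\le2\ln(1+z)$ for $z\ge0$, it follows that $\Lambda_{T+1}\le2\Lambda_T$. Apply Theorem~\ref{thm:main} with horizon $T+1$ and drop the term $t=0$:
\[
TG_T\le\sqrt{\epsilon+2R^2E(T)^2}\,\Big[\frac{\Delta}{\alpha}+d\,(2R+\alpha L)\,\Lambda_T\Big].
\]
If $\epsilon\le2R^2E(T)^2$, the square root is at most $2RE(T)$, which gives \eqref{eq:precise}.

For arbitrary $\epsilon>0$, put $c=\sqrt{\epsilon+2R^2}$. As $E(T)\ge1$, the square root is at most $cE(T)$, and $\ln(1+R^2E(T)^2/\epsilon)\le\ln(1+R^2/\epsilon)+2\ln E(T)$. This gives \eqref{eq:short} with $C_3=cd(2R+\alpha L)$, $C_2=2C_3$ and $C_1=c\Delta/\alpha+C_3\ln(1+R^2/\epsilon)$.\qed

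\medskip
\textbf{Necessity of the two conventions.} Take $d=1$, $\rho=0$, $x_0=0$, $F(x)=\sin x$ and $f_t=\xi_tF$, with $\xi_t$ independent and uniform on $\{0,2\}$. The assumptions hold with $R=2$ and $L=1$.

With probability $2^{-T}$ we have $x_1=\dots=x_T=0$, and the average squared gradient equals $1$. The right-hand side of \eqref{eq:precise} tends to $0$ as $T\to\infty$, so the bound cannot hold almost surely.

Next, fix $T$ so large that $2RE(T)\Delta/(\alpha T)<1$, and let $\epsilon\to\infty$. Then $|x_t|\le2\alpha T/\sqrt\epsilon\to0$ for $t\le T$, so $G_T\to1$, while $\Lambda_T\to0$. Thus \eqref{eq:precise} fails for large $\epsilon$.

\section{Proof of Proposition~\ref{prop:adagrad}}

We work in one coordinate and put $A_t=\sum_{j=1}^tg_j^2$. Summing the recursion $v_j=\beta_2v_{j-1}+g_j^2$ gives $(1-\beta_2)\sum_{j=1}^tv_j=A_t-\beta_2v_t$. Hence $s_t^2=\epsilon+(\rho-\kappa\beta_2)v_t+\kappa A_t$. This is \eqref{eq:mix}, because $\rho-\kappa\beta_2=1-\kappa$.

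If $\beta_2\le\rho<1$, then $0<\kappa\le1$, so $s_t^2\ge\epsilon+\kappa A_t$ and
\[
\kappa u_t^2\le\frac{\kappa g_t^2}{\epsilon+\kappa A_t}\le\ln\frac{\epsilon+\kappa A_t}{\epsilon+\kappa A_{t-1}}.
\]
Since $A_0=0$ and $A_T\le TR^2$, we obtain $\sum_{t=1}^Tu_t^2\le\kappa^{-1}\ln(1+\kappa TR^2/\epsilon)$. Using this for each coordinate in \eqref{eq:sum} completes the proof.\qed

\end{document}
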